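# The Breakdown Point of Recursive Neighbor Pruning: A Race between Communities and Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Neighbor Pruning (RNP) runs saturated opinion dynamics from random opinions, deletes the links between agents who disagree, and repeats. Its breakdown has been attributed to a confinement threshold, which always requires most links of an agent to stay inside its community. We determine the asymptotic breakdown point on planted partition networks with $N$ agents and degree at least a small power of $N$. Community sizes may vary widely, but almost all agents must lie in communities of size about $N^\beta$, with $0<\beta<1$. The gain and the step size $h<1$ are fixed, and the number of rounds lies between a multiple of $\log N$ and a small power of $N$. Below an explicit threshold on the fraction of external links, RNP recovers every community exactly with high probability. This threshold depends on $\beta$ and tends to one as the gain grows. Above it, and outside boundary cases, RNP either cuts nothing, or recovers the communities below a critical size and merges those above it. Confinement only selects between these two failures. We also give a spectral criterion for near-consensus from random opinions, valid on every graph whose largest degree is comparable to its average degree, and we show that its exponent cannot be improved.

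## I. Introduction

A network can find its own communities if a local rule makes neighbors agree inside groups and disagree across them. Since the agents know nothing at the start, the rule must work from random opinions. It is therefore not enough to know which polarized states are stable. One must also know which of them are reached.

Couthures, Morărescu, Varma, Lasaulce and Girard [1] study such a rule, Recursive Neighbor Pruning (RNP). Agents amplify their opinions by a gain $K$, clip them, and move with step size $h$ toward the average of what they observe. Links between agents of opposite signs are then deleted, and the process restarts. It is proved in [1] that a polarized group resists any outside influence if the fraction $\xi$ of external links of each member is at most
$$\xi_{\rm conf}=\frac{K-1}{2K}<\frac12 .$$
In simulations, RNP breaks down near this value. Its behavior from typical initial opinions is left open.

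We show that on large networks a different mechanism sets the breakdown point. Informally, the average opinion of the network starts at order $N^{-1/2}$ and is multiplied by $\nu=1-h+hK$ at each step. The average of a community of size $n$ starts higher, at order $n^{-1/2}$, but its own growth factor is only $\mu(\xi)=\nu-hK\xi$. The community saturates first when $n$ is below $N^{\beta^*}$, where
$$\beta^*=\frac{\log\mu(\xi)}{\log\nu}.\tag{1}$$
If most communities saturate first, their signs are balanced and the external influences on each agent cancel. Resistance to the worst outside influence is then unnecessary.

*Related work.* The closest works are [1], its extended version [2], and the analysis of equilibria in [3]. Xing et al. [4] recover two communities from equilibria read by a central observer. For random starts, Cruciani et al. [5] show that the 2-Choices dynamics separates two communities with non-negligible probability when the cut between them is very sparse. Becchetti et al. [6] use linear averaging and cancel the consensus mode by comparing successive iterates. The picture of a linear stage of logarithmic length followed by saturation appears for the Allen–Cahn equation in [7]. Scale limits are also known for centralized methods: modularity merges small communities [8], and several methods oversplit extended ones [9]. To our knowledge, no sharp recovery threshold has been published for RNP.

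*Contributions.* Throughout, $K>1$ and $h\in(0,1)$ are fixed.

(i) We determine the output of RNP on planted partitions with polynomial degree in which almost all agents lie in communities of size about $N^\beta$, $0<\beta<1$ (Assumption 1). Rounds last at least $C\log N$ steps, and their number is between $C\log N$ and a small power of $N$. With high probability the outcome is as follows (Theorem 2).

| | $\xi<\xi_{\rm conf}$ | $\xi>\xi_{\rm conf}$ |
|---|---|---|
| $\beta<\beta^*$ | exact recovery | exact recovery |
| $\beta>\beta^*$ | sizes below $N^{\beta^*-\varepsilon}$ recovered, sizes above $N^{\beta^*+\varepsilon}$ merged | no link is cut |

(ii) On these networks, confinement is therefore neither necessary nor sufficient for recovery. For every $\xi<1$, a large enough constant gain gives exact recovery with $O(\log^2N)$ messages per edge (Corollary 1).

(iii) On every graph whose largest degree is comparable to its average degree, a round ends in near-consensus if a lazy random walk mixes, to polynomial accuracy, within $\log N/(2\log\nu)$ steps (Theorem 1). This covers bounded degrees, and the exponent in the criterion is optimal.

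*Notation.* We write $\mathbf 1_{\mathcal S}$ for the indicator vector of $\mathcal S$, $\mathrm{osc}(v)=\max_iv_i-\min_iv_i$, and $\mathrm{sat}(y)=\min(1,\max(-1,y))$. Inequalities, absolute values and $O(\cdot)$ terms for vectors are entrywise. Matrix norms are operator norms. The constant $C$ may change from line to line and never depends on $N$, which is assumed large. An event has *overwhelming probability* if it fails with probability $O(N^{-k})$ for every $k$.

## II. Problem Setting and Model

### A. Graph and opinion dynamics

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $N$ agents, with adjacency matrix $A$, degrees $d_i\ge1$, degree matrix $D$ and random-walk matrix $P=D^{-1}A$. Let $\pi_i=d_i/\sum_jd_j$. The matrix $P$ is self-adjoint for $\langle x,y\rangle_\pi=\sum_i\pi_ix_iy_i$, with eigenvalues $\lambda_1\le\dots\le\lambda_N=1$. The disagreement component of $x$ is $\Pi x=x-(\pi^\top x)\mathbf 1$.

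With $s(y)=\mathrm{sat}(Ky)$ applied entrywise, opinions evolve as
$$x(t+1)=F(x(t)),\qquad F(x)=(1-h)x+hPs(x).\tag{2}$$
The map $F$ is odd, preserves order, and maps $[-1,1]^N$ into itself. Agent $i$ is *saturated* if $|x_i|\ge1/K$.

The linearization of $F$ at the origin is $J=(1-h)I+hKP$. Its eigenvalues are $\nu_k=1-h+hK\lambda_k$, and $\nu_N=\nu$. We set $\mu(\zeta)=\nu-hK\zeta$ for $\zeta\in[0,1]$, and
$$t_N=\Big\lceil\frac{\log N}{2\log\nu}\Big\rceil,\qquad\text{so that}\quad\sqrt N\le\nu^{t_N}\le\nu\sqrt N .$$

### B. Planted partitions

Fix $\xi\in(0,1)$. For each $N$, the agents are partitioned into communities $\mathcal V_c$ of sizes $n_c$, and $c(i)$ is the community of $i$. Distinct agents are linked independently with probabilities
$$\bar A_{ij}=\frac{(1-\xi)d}{n_{c(i)}}\,\mathbf 1\{c(i)=c(j)\}+\frac{\xi d}{N}.$$
The same formula defines the diagonal of $\bar A$. As in the ABCD benchmark [10], community graphs are combined with a background graph. Here all agents have expected degree about $d$.

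**Assumption 1.** There are $\delta>0$ and $\beta\in(0,1)$ such that:

1. $N^\delta\le d\le\min_cn_c$;
2. for every $\varepsilon>0$ there is $\kappa>0$ such that, for large $N$, at most $N^{1-\kappa}$ agents lie in communities whose size is outside $[N^{\beta-\varepsilon},N^{\beta+\varepsilon}]$.

Item 2 holds for equal sizes $N^\beta$. It also holds for power-law sizes on $[N^{\beta_1},N^{\beta_2}]$ with $0<\beta_1<\beta_2<1$. In that case $\beta=\beta_2$ if the exponent is below 2, and $\beta=\beta_1$ if it is above 2.

## III. The Recursive Neighbor Pruning Algorithm

In one *round* of RNP [1], the agents:

1. draw independent opinions, uniform on $[-1,1]$;
2. perform $T_{\max}$ steps of (2) on the current graph;
3. delete each edge whose endpoints have opposite signs.

The output is the set of connected components. Two stopping rules are proposed in [1]. The *clock rule* performs a fixed number of rounds. The *retry rule* stops after $N_{\rm retry}$ consecutive rounds without a cut. We analyze the first and deduce results for the second. We always assume $T_{\max}\ge C\log N$ for a large enough constant $C$.

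## IV. Theoretical Guarantees

### A. Two estimates on random trajectories

Write $x_i(0)=2\Phi(g_i)-1$, where $g$ is a standard Gaussian vector and $\Phi$ is the Gaussian distribution function. A function $f$ of $g$ is *dominated* by a vector $v\ge0$ if $|f(g)-f(g')|\le v^\top|g-g'|$ for all $g,g'$.

**Lemma 1 (Influence).** For $w\ge0$, the function $w^\top x(t)$ is odd and dominated by $(J^t)^\top w$. If $f_1,f_2$ are dominated by $v_1,v_2$, then for $z>0$,
$$\mathbb P\big(|f_1-\mathbb Ef_1|>z\|v_1\|_2\big)\le2e^{-z^2/2},\qquad|\mathrm{Cov}(f_1,f_2)|\le v_1^\top v_2 .$$

*Proof.* The map $2\Phi-1$ is odd and 1-Lipschitz, $F$ is odd, and $|F(x)-F(x')|\le J|x-x'|$. This gives the first claim. The tail bound is Gaussian concentration for Lipschitz functions [11]. The last bound follows from the Gaussian covariance identity [12],
$$\mathrm{Cov}(f_1,f_2)=\int_0^1\mathbb E\Big[\nabla f_1(g)^\top\nabla f_2\big(rg+\sqrt{1-r^2}\,g'\big)\Big]dr,$$
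where $g'$ is an independent copy of $g$. ∎

The next lemma shows that the average of a group is unlikely to remain small.

**Lemma 2 (Escape).** Let $\mathcal S$ be a set of agents, each with at most a fraction $\zeta$ of its neighbors outside $\mathcal S$. Suppose that the largest degree in $\mathcal S$ is at most $B$ times the average degree in $\mathcal S$. Let $a(t)$ be the degree-weighted average opinion in $\mathcal S$, and $q(t)$ the degree-weighted fraction of saturated agents in $\mathcal S$. For $0\le t_0\le t$ and $z>0$,
$$\mathbb P\Big(|a(t)|\le z,\ \sum_{\tau=t_0}^{t-1}\Big(\frac{\nu}{\mu(\zeta)}\Big)^{\tau-t_0+1}q(\tau)\le\frac18\Big)\le\frac{80\,z\sqrt{|\mathcal S|}}{(1-h)^{t_0}\mu(\zeta)^{t-t_0}}+e^{-|\mathcal S|/(20B)} .$$

*Proof.* Let $\mathcal S_0=\{i\in\mathcal S:|g_i|\le1\}$. Since $\mathbb P(|g_i|\le1)>0.68$, Hoeffding's inequality shows that $\mathcal S_0$ carries at least half the weight of $\mathcal S$, except with probability $e^{-|\mathcal S|/(20B)}$. Let $\mathcal B$ be the intersection of this event with the event in the statement.

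Suppose that $g$ and $g'=g+\theta\mathbf 1_{\mathcal S}$ both lie in $\mathcal B$, with $\theta>0$. Primes refer to the trajectory started from $g'$, so $x'(\tau)\ge x(\tau)$ for all $\tau$. Put $\phi_0=(1-h)^{t_0}\min(\theta,1)/10$, and define vectors on $\mathcal S$ by
$$\phi(t_0)=\phi_0\mathbf 1_{\mathcal S_0},\qquad\phi(\tau+1)=(1-h)\phi(\tau)+hKP_{\mathcal S\mathcal S}\Lambda_\tau\phi(\tau).$$
Here $P_{\mathcal S\mathcal S}$ is the principal submatrix of $P$, and the diagonal $0/1$ matrix $\Lambda_\tau$ selects the agents that are unsaturated in both trajectories.

The slope of $2\Phi$ exceeds $1/10$ on $[-2,2]$, and each step retains at least a fraction $1-h$ of $x'-x$. Hence $\phi(t_0)\le x'(t_0)-x(t_0)$ on $\mathcal S$. By induction,
$$0\le\phi(\tau)\le x'(\tau)-x(\tau),\qquad\|\phi(\tau)\|_\infty\le\phi_0\nu^{\tau-t_0}.$$
For $v\ge0$ one has $\sum_{i\in\mathcal S}d_i(P_{\mathcal S\mathcal S}v)_i\ge(1-\zeta)\sum_{j\in\mathcal S}d_jv_j$. The weighted average $\bar\phi$ therefore satisfies
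$$\bar\phi(\tau+1)\ge\mu(\zeta)\bar\phi(\tau)-hK\big(q(\tau)+q'(\tau)\big)\phi_0\nu^{\tau-t_0}.$$
As $hK\le\nu$, the definition of $\mathcal B$ gives
$$2z\ge a'(t)-a(t)\ge\bar\phi(t)\ge\tfrac14\phi_0\,\mu(\zeta)^{t-t_0}.$$
Thus $\min(\theta,1)\le\Theta$, where $\Theta=80z(1-h)^{-t_0}\mu(\zeta)^{-(t-t_0)}$.

If $\Theta\ge1$, the claim is trivial. Otherwise $\mathcal B$ meets each line parallel to $\mathbf 1_{\mathcal S}$ in a set of Euclidean diameter at most $\Theta\sqrt{|\mathcal S|}$, which bounds its Gaussian measure. ∎

### B. A spectral criterion for typical consensus

By [1], the origin has an unstable disagreement direction once $K\lambda_{N-1}>1$. Typical behavior depends on how many such directions there are and on how fast they grow. Define
$$Z(\mathcal G)=\sum_{k<N}\Big(\frac{\nu_k}{\nu}\Big)^{2t_N}.$$
This is the $\chi^2$-distance to $\pi$ of the lazy walk $J/\nu$ after $t_N$ steps, averaged over a starting point drawn from $\pi$.

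**Theorem 1 (Typical consensus).** For all $B\ge1$ and $\delta\in(0,1]$ there are $\kappa,C>0$ with the following property. Let $\mathcal G$ have $N\ge C$ agents, largest degree at most $B$ times its average degree, and $Z(\mathcal G)\le N^{-\delta}$. With probability at least $1-N^{-\kappa}$, there are a sign $\sigma$ and a set of agents of $\pi$-measure at least $1-N^{-\kappa}$ on which $\sigma x_i(t)>0$ for all $t\ge C\log N$. The round then cuts at most $2N^{-\kappa}|\mathcal E|$ edges.

*Proof.* *Step 1: opinions stay small.* By Lemma 1 and reversibility,
$$\mathbb E\|x(t)\|_\pi^2\le\sum_{i,j}\pi_i(J^t)_{ij}^2=\sum_{i,j}\pi_j(J^t)_{ji}(J^t)_{ij}\le\frac BN\sum_k\nu_k^{2t}.$$
For $t\le t_N$, Jensen's inequality gives
$$\frac1N\sum_{k<N}\nu_k^{2t}\le\Big(\frac1N\sum_{k<N}\nu_k^{2t_N}\Big)^{t/t_N}\le(\nu^2N^{-\delta})^{t/t_N}\le C\nu^{-2\delta t}.$$
Consequently,
$$\mathbb E\|x(t)\|_\pi^2\le C\big(\nu^{-2\delta t}+\nu^{2(t-t_N)}\big),\qquad t\le t_N.\tag{3}$$
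Put $L=\lfloor\delta t_N/4\rfloor$, $t'=t_N-2L$ and $t''=t_N-L$. Then $\mathbb E\|x(t')\|_\pi\le C\nu^{-2L}$.

*Step 2: the average dominates.* The hypothesis gives $\nu_{N-1}\le\nu^{1-\delta/2}$, so $1-\lambda_{N-1}$ is bounded below by a positive constant.

Write $s(y)=Ky/2+r(y)$. The function $r$ is $K/2$-Lipschitz, hence $\|\Pi r(x)\|_\pi\le(K/2)\|\Pi x\|_\pi$. Because of the spectral gap and $h<1$, the norm of $(1-h)I+(hK/2)P$ on the range of $\Pi$ is less than $1-h+hK/2$ by a positive constant. So $\|\Pi F(x)\|_\pi\le\hat\nu\|\Pi x\|_\pi$ for a constant $\hat\nu<\nu$. For a small $\kappa_1>0$ we obtain
$$\mathbb E\|\Pi x(t'')\|_\pi\le C\hat\nu^L\nu^{-2L}\le\nu^{-L}N^{-8\kappa_1}.$$

Let $t_0$ be the largest integer with $(\nu/(1-h))^{t_0}\le N^{\kappa_1}$. Apply Lemma 2 at time $t''$ with $\mathcal S=\mathcal V$, $\zeta=0$ and $z=\nu^{-L}N^{-2\kappa_1}$. Since $q(\tau)\le K^2\|x(\tau)\|_\pi^2$, inequality (3) bounds the expectation of the sum in that lemma by $C(\nu^{-2\delta t_0}+\nu^{-2L})$. The right-hand side of the lemma is $O(N^{-\kappa_1})$. By Markov's inequality, outside an event of polynomially small probability, $a=\pi^\top x(t'')$ satisfies
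$$|a|\ge z,\qquad\|x(t'')-a\mathbf 1\|_\pi\le N^{-2\kappa_1}|a| .$$

Assume $a>0$ by symmetry. Let $k=O(\log N)$ be the first integer with $\nu^ka\ge1/K$. Then $F^k(a\mathbf 1)=\nu^ka\mathbf 1$ and $\nu^ka\le1$. As $F$ is $\nu$-Lipschitz for $\|\cdot\|_\pi$, the state $x^\circ=x(t''+k)$ satisfies $\|s(x^\circ)-\mathbf 1\|_\pi\le KN^{-2\kappa_1}$.

*Step 3: the minority remains small.* We use the Hopfield energy [13],
$$H(v)=\langle v,(I-P)v\rangle_\pi+(1-1/K)(1-\|v\|_\pi^2),\qquad v\in[-1,1]^N .$$
We have $H(s(x^\circ))\le CN^{-2\kappa_1}$. The spectral gap gives $1-(\pi^\top v)^2\le CH(v)$.

Solve $\dot u=\min(0,Ps(u)-u)$ with $u(0)=x^\circ$. The solution decreases to a limit $u^*\ge-\mathbf 1$ with $Ps(u^*)\ge u^*$. Hence $F(u^*)\ge u^*$, and monotonicity gives $x(t)\ge u^*$ for all $t\ge t''+k$.

Along this flow, $s(u_i)$ moves only when $|u_i|\le1/K$ and $u_i>(Ps(u))_i$. It then decreases, while $(\partial_iH)(s(u))=2\pi_i\big(u_i-(Ps(u))_i\big)>0$. Thus $H(s(u))$ does not increase, and $(\pi^\top s(u))^2\ge1-CN^{-2\kappa_1}$ throughout. By continuity, $\pi^\top s(u^*)\ge1-CN^{-2\kappa_1}$. The agents with $u_i^*>0$ form the required set. ∎

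For example, the criterion holds if $1-\lambda_{N-1}$ is bounded below and all but $N^{o(1)}$ of the $|\nu_k|$ are at most a constant less than 1. A few unstable directions do not make large cuts likely.

### C. Coherence and locking of communities

From now on Assumption 1 holds. A neighbor is *external* if it lies in another community. Let $e_i(\mathcal W)$ be the number of external neighbors of $i$ in $\mathcal W$.

The matrix Bernstein inequality [14] gives $\|A-\bar A\|_2\le C\sqrt{d\log N}$ with probability at least $1-N^{-2}$. Together with the scalar Bernstein inequality and Assumption 1, this yields $\kappa_0>0$ such that the following hold with probability at least $1-1/N$.

- **(G1)** $\|A-\bar A\|_2\le dN^{-\kappa_0}$, and $n_c\le N^{1-\kappa_0}$ for all $c$.
- **(G2)** Up to errors $dN^{-\kappa_0}$, each agent has $(1-\xi)d$ internal and $\xi d$ external neighbors. Moreover $e_i(\mathcal V_c)\le dN^{-\kappa_0}$ for all $i,c$.
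- **(G3)** If $\mathcal W$ is the union of the communities whose sizes lie in some interval, then $e_i(\mathcal W)\le2d|\mathcal W|/N+dN^{-\kappa_0}$ for all $i$.

We fix such a graph. All remaining probabilities refer to the opinions.

A *cell* is a union $\mathcal U$ of communities, with its induced subgraph. When we work on a cell, $P$, $J$, $\pi$ and the degrees refer to that subgraph. The *defect* of the cell is
$$\omega=N^{-\kappa_0}+\max_{i\in\mathcal U}\Big|\frac{e_i(\mathcal U)}d-\frac{\xi|\mathcal U|}N\Big| ,$$
and the cell is *regular* if $\omega\le(\log N)^{-2}$. Set
$$d_{\mathcal U}=d\Big(1-\xi+\frac{\xi|\mathcal U|}N\Big),\qquad\xi_{\mathcal U}=\frac{\xi d|\mathcal U|}{Nd_{\mathcal U}}\le\xi,\qquad\mu_{\mathcal U}=\mu(\xi_{\mathcal U}).$$
In a regular cell, each agent has degree $d_{\mathcal U}(1+O(\omega))$ and a fraction $\xi_{\mathcal U}+O(\omega)$ of external neighbors.

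Let $M$ be the matrix that averages over each community, and $Q$ the matrix that averages over $\mathcal U$. Define
$$\bar P=\bar A_{\mathcal U\mathcal U}/d_{\mathcal U}=(1-\xi_{\mathcal U})M+\xi_{\mathcal U}Q,\qquad E=(A-\bar A)_{\mathcal U\mathcal U}/d_{\mathcal U}.$$
On a regular cell,
$$\|E\|_2\le CN^{-\kappa_0},\qquad\|E\|_\infty\le3,\qquad\|P-\bar P-E\|_\infty\le C\omega.\tag{4}$$

Also $\|D^{1/2}PD^{-1/2}-\bar P\|_2\le C\omega$. By Weyl's inequality, $J$ has $\pi$-norm at most $\mu_{\mathcal U}+C\omega$ on the range of $\Pi$. Since $J^\top=DJD^{-1}$, splitting $D^{-1}w$ into its consensus and disagreement components gives
$$\|(J^t)^\top w\|_2\le C\Big(\frac{\nu^t\|w\|_1}{\sqrt{|\mathcal U|}}+\mu_{\mathcal U}^t\|w\|_2\Big),\qquad w\ge0,\quad t\le\log^2N.\tag{5}$$
Weyl's inequality also shows that each community is connected, as is each regular cell with $|\mathcal U|\ge N/2$.

Let $m_c(t)$ be the average opinion in $\mathcal V_c$, and let $y(t)=x(t)-Mx(t)$. The *field* on agent $i$ is
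$$b_i(t)=\sum_{c:\,\mathcal V_c\subseteq\mathcal U}\frac{e_i(\mathcal V_c)}d\,s(m_c(t)).$$

**Lemma 3 (Coherence).** Let $\gamma=1-h/2$. Every trajectory on a regular cell satisfies
$$\|y(t)\|_\infty\le C\Big(\gamma^t+\omega+\sum_{\tau<t}\gamma^{t-\tau}\,\mathrm{osc}\,b(\tau)\Big).$$

*Proof.* Write $s(x)=s(Mx)+K\Lambda y$, with $\Lambda$ diagonal and $0\le\Lambda_{ii}\le1$. We have
$$(Ps(Mx))_i=(1-\xi_{\mathcal U})s(m_{c(i)})+\frac d{d_{\mathcal U}}b_i+O(\omega).$$
The matrix $I-M$ annihilates vectors that are constant on communities. In particular $(I-M)\bar P=0$. By (4),
$$y(t+1)=\big((1-h)I+R_t\big)y(t)+O\big(\omega+\mathrm{osc}\,b(t)\big),\qquad R_t=hK(I-M)E\Lambda_t .$$
A product of $j$ matrices $R_t$ has $\infty$-norm at most
$$\min\big\{(6K)^j,\ \sqrt N\,(CN^{-\kappa_0})^j\big\}\le C(h/2)^j .$$
Here we use the first bound for $j\le1/\kappa_0$ and the second for larger $j$. After expansion, a product of $k$ factors $(1-h)I+R_t$ has $\infty$-norm at most $C(1-h+h/2)^k=C\gamma^k$. Iterating the recursion proves the claim. ∎

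Suppose now that $\xi<1-1/K$, that is, $\mu(\xi)>1$. Let $\eta>0$ be a small constant.

- A time $t$ is *calm* if $\|y(t)\|_\infty\le\eta$ and, in addition, either $\|b(t)\|_\infty\le\eta$ or $\xi<\xi_{\rm conf}$.
- A community is *locked* with sign $\sigma$ if $\sigma x_i\ge1/K+\eta$ for all its members.

**Lemma 4 (Locking).** For small enough $\eta$, the following hold on every regular cell. If a member of a community is saturated at a calm time, then the community is locked with that member's sign one step later. Moreover, for all $t_0\le t$,
$$\mathbb P\big(t_0,\dots,t-1\text{ are calm, }\mathcal V_c\text{ is not locked at }t\big)\le\frac{80\sqrt{n_c}}{(1-h)^{t_0}(\mu_{\mathcal U}-C\omega)^{t-t_0}}+e^{-n_c/40}.\tag{6}$$

*Proof.* Suppose that the saturated member is positive. Then all members have $x_i\ge1/K-2\eta$. If $\|b\|_\infty\le\eta$, external neighbors contribute $O(\eta)$ to $(Ps(x))_i$. In any case they contribute at least $-\xi-O(\omega)$. Hence
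$$(Ps(x))_i\ge\ell-O(\eta+\omega),$$
where $\ell=1-\xi$ or $\ell=1-2\xi$ according to which alternative makes the time calm. In both cases $\ell>1/K$. The next opinion of each member is at least $1/K+h(\ell-1/K)-O(\eta+\omega)$, which exceeds $1/K+\eta$ for small $\eta$.

On the event in (6), no member is therefore saturated at times $t_0,\dots,t-1$. Apply Lemma 2 with $\mathcal S=\mathcal V_c$, $B=2$ and $z=1$. ∎

We fix this $\eta$. By Lemma 3, there is a constant $t_0$ such that all times in $[t_0,t]$ are calm whenever $\|b\|_\infty$ is polynomially small on $[0,t]$.

### D. The outcome of one round

A *weight vector* of a cell $\mathcal U$ is one of the following vectors, indexed by its communities: $p_c=n_c/N$, or $p_c=e_i(\mathcal V_c)/d$ for some $i\in\mathcal U$. Each satisfies $\sum_cp_c\le2$ and $\max_cp_c\le N^{-\kappa_0}$.

**Proposition 1 (Balanced splitting).** Let $\beta<\beta^*$. There are $\varepsilon,\kappa>0$ such that the following holds on every regular cell with $|\mathcal U|\ge N^{1-\varepsilon}$, with probability at least $1-N^{-3}$. At time $T_{\max}$ all communities are locked, and their signs satisfy $|\sum_cp_c\sigma_c|\le N^{-\kappa}$ for every weight vector $p$.

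*Proof.* Here $\mu_{\mathcal U}\ge\mu(\xi)=\nu^{\beta^*}>1$. Call a community *typical* if its size lies in $[N^{\beta-\varepsilon},N^{\beta+\varepsilon}]$. By Assumption 1 and (G3), the other communities have polynomially small total weight for every $p$.

Let $t_1$ be the first time with $\mu_{\mathcal U}^{t_1}\ge N^{\beta/2+\varepsilon}$. Then $\nu^{t_1}\le CN^{(\beta/2+\varepsilon)/\beta^*}$. For a fixed Lipschitz function $\psi$ and $t\le t_1$, consider
$$f=\sum_{c\text{ typical}}p_c\,\psi(m_c(t)).$$
This function is dominated by $C(J^t)^\top w$, where $w=\sum_{c\text{ typical}}p_c\mathbf 1_{\mathcal V_c}/n_c$. We have $\|w\|_1\le2$ and $\|w\|_2^2\le2N^{\varepsilon-\beta-\kappa_0}$. By (5),
$$\|(J^t)^\top w\|_2\le C\Big(N^{\frac{\beta/2+\varepsilon}{\beta^*}-\frac{1-\varepsilon}2}+N^{\frac{3\varepsilon-\kappa_0}2}\Big)\le N^{-\varepsilon}$$
for small $\varepsilon$, because $\beta<\beta^*$. By Lemma 1, with overwhelming probability, $|f-\mathbb Ef|\le N^{-\varepsilon/2}$ for all $p$ and all $t\le t_1$.

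First take $\psi=s$. Then $\mathbb Ef=0$ by oddness, so all the sums
$$\sum_cp_c\,s(m_c(t))\tag{7}$$
are polynomially small for $t\le t_1$. These sums include the fields, so the times in $[t_0,t_1]$ are calm. By (6), a typical community is unlocked at time $t_1$ with probability $O(N^{-\varepsilon/2})$.

Next take $\psi$ with values in $[0,1]$, equal to $1$ on $[-1/K,1/K]$ and to $0$ outside $(-1/K-\eta,1/K+\eta)$. At time $t_1$ we then have $\mathbb Ef=O(N^{-\varepsilon/2})$. So, with overwhelming probability, the communities with $|m_c(t_1)|<1/K$ have polynomially small total weight for every $p$.

Every other community has, at time $t_1$, a saturated member with the sign of $m_c$. By Lemma 4, its value $s(m_c)$ does not change as long as the times remain calm. Hence, if the times up to $t\ge t_1$ are calm, the sums (7) at time $t+1$ differ from their values at $t_1$ by at most twice the exceptional weight. Time $t+1$ is then calm as well. By induction, the sums (7) are bounded by some $N^{-\kappa}$ forever.

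Finally, apply (6) at $t=T_{\max}$ and take a union bound over the communities. ∎

A cell is *$\kappa$-thin* if $|\mathcal U|\le N^{1-\kappa}$ and $e_i(\mathcal U)\le dN^{-\kappa}$ for all $i\in\mathcal U$. Thin cells are regular, and their subcells are thin.

**Proposition 2 (Thin cells).** Let $\xi<1-1/K$ and $\kappa\in(0,1)$. On a $\kappa$-thin cell, all communities are locked at time $T_{\max}$ with probability at least $1-N^{-3}$. Any two given communities end with opposite signs with probability $1/2+o(1)$.

*Proof.* The fields never exceed $N^{-\kappa}$, so all times from $t_0$ on are calm. The first claim follows from (6).

Let $t_c$ be the first time with $\nu^{t_c}\ge N^{\kappa/4}\sqrt{n_c}$. Since $\mu_{\mathcal U}=\nu-O(N^{-\kappa})$, inequality (6) shows that $s(m_c(t_c))$ equals the final sign of $\mathcal V_c$ with probability $1-o(1)$. This odd function is dominated by $v_c=K(J^{t_c})^\top\mathbf 1_{\mathcal V_c}/n_c$.

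Let $J_0$ be obtained from $J$ by deleting the entries between different communities. We have $\|J^t\|_2,\|J_0^t\|_2\le C\nu^t$ and $\|J-J_0\|_2\le CN^{-\kappa}$. Therefore $\|J^t-J_0^t\|_2\le Ct\nu^tN^{-\kappa}$.

It follows that $v_c$ has norm $O(N^{\kappa/4})$ and lies within distance $O(N^{-3\kappa/4}\log N)$ of a vector supported on $\mathcal V_c$. Thus $v_c^\top v_{c'}=o(1)$ for $c\ne c'$. By Lemma 1, the product of the two final signs has expectation $o(1)$. ∎

**Proposition 3 (Absorption).** Let $\xi\ne\xi_{\rm conf}$ and $\max(\beta^*,0)<\beta'<\beta$. Let $\mathcal S$ be the union of the communities of size at least $N^{\beta'}$. There is $\kappa>0$ such that the following holds on every cell $\mathcal U\supseteq\mathcal S$, with probability at least $1-N^{-\kappa}$. At time $T_{\max}$:

1. all agents of $\mathcal S$ have the same sign $\sigma$;
2. if $\xi>\xi_{\rm conf}$, all agents of $\mathcal U$ have sign $\sigma$;
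3. if $\xi<\xi_{\rm conf}$, all communities are locked.

Moreover, if $\xi<\xi_{\rm conf}$ and $0<\beta''<\beta^*$, any given community of $\mathcal U$ of size at most $N^{\beta''}$ ends with sign $-\sigma$ with probability $1/2+o(1)$.

*Proof.* By Assumption 1 and (G3), there is $\kappa_1>0$ such that
$$|\mathcal V\setminus\mathcal S|\le N^{1-\kappa_1},\qquad e_i(\mathcal V\setminus\mathcal S)\le dN^{-\kappa_1}\quad\text{for all }i.\tag{8}$$
Decrease $\kappa_1$ so that $\kappa_1\le\kappa_0$, $2\kappa_1\le\beta'-\max(\beta^*,0)$ and $\gamma^{t_N/2}\le N^{-\kappa_1}$. The cells $\mathcal U$ and $\mathcal S$ have defect $O(N^{-\kappa_1})$, and both $\mu_{\mathcal U}$ and $\mu_{\mathcal S}$ equal $\mu(\xi)+O(N^{-\kappa_1})$.

Fix a small $\varepsilon\le\kappa_1/4$. Put $L=\lfloor\varepsilon t_N\rfloor$, $t'=t_N-2L$ and $t''=t_N-L$. Note that $\nu^L$ is of order $N^{\varepsilon/2}$.

*Step 1: large communities stay unsaturated.* By Lemma 1 and (5), with overwhelming probability,
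$$|m_c(t)|\le(\nu^{t-t_N}+N^{-\kappa_1})\log N\qquad\text{for all }\mathcal V_c\subseteq\mathcal S,\ t\le t_N .$$
By (8), the fields obey the same bound up to a constant. Lemma 3 then gives
$$\|y(t)\|_\infty+\max_{i\in\mathcal S}|x_i(t)|\le C\gamma^t+C(\nu^{t-t_N}+N^{-\kappa_1})\log N .$$
So there is a constant $t_0$ such that no agent of $\mathcal S$ is saturated during $[t_0,t'']$. If $\xi<\xi_{\rm conf}$, we may also assume that these times are calm. In addition, $|x_i(t')|\le C\nu^{-2L}\log N$ on $\mathcal S$.

*Step 2: opinions in $\mathcal S$ become nearly equal.* In this step all matrices refer to the cell $\mathcal S$. Since $J\mathbf 1=\nu\mathbf 1$, we have $(I-Q)J^k=((I-Q)J)^k$. By (4), up to an error $o(1)$ in $\infty$-norm, $(I-Q)J$ equals $G+R$, where
$$G=(1-h)(I-M)+\mu_{\mathcal S}(M-Q),\qquad R=hK(I-Q)E .$$
The matrices $I-M$ and $M-Q$ are mutually orthogonal projections, so $\|G^k\|_\infty\le4\mu_{\mathcal S}^k$.

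For fixed $k$, expand $(G+R)^k$. Words with more than $1/\kappa_0$ factors $R$ have $\infty$-norm $o(1)$, because $\|\cdot\|_\infty\le\sqrt N\|\cdot\|_2$. The other words contribute at most $Ck^{1/\kappa_0}\mu_{\mathcal S}^k$, with $C$ independent of $k$. As $\mu(\xi)<\nu$, some constant $k$ makes the total less than $\nu^k/2$. Hence $\|(I-Q)J^L\|_\infty\le C\hat\nu^L$ with $\hat\nu=2^{-1/k}\nu<\nu$.

By (8) and Step 1, the restriction of $x$ to $\mathcal S$ satisfies $x_{\mathcal S}(t+1)=Jx_{\mathcal S}(t)+O(N^{-\kappa_1})$ on $[t',t'']$. Therefore, for any small enough $\kappa_2\in(0,\kappa_1/4]$,
$$\mathrm{osc}\,x_{\mathcal S}(t'')\le C\hat\nu^L\nu^{-2L}\log N+C\nu^LN^{-\kappa_1}\le\nu^{-L}N^{-2\kappa_2}.$$

*Step 3: $\mathcal S$ saturates with one sign.* Return to the cell $\mathcal U$. Apply Lemma 2 to $\mathcal S$ at time $t''$, with $\zeta=O(N^{-\kappa_1})$ and $z=\nu^{-L}N^{-\kappa_2}$. With probability $1-O(N^{-\kappa_2})$ we get $|a(t'')|>z$. Let $\sigma$ be the sign of $a(t'')$, and assume $\sigma=1$ by symmetry.

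By Step 2, $u(t)=\min_{i\in\mathcal S}x_i(t)$ satisfies $u(t'')\ge z/2\ge N^{-\kappa_1/2}$. By (8),
$$u(t+1)\ge(1-h)u(t)+hs(u(t))-CN^{-\kappa_1}.$$
As in the proof of [1, Theorem 1], $u$ grows geometrically until it reaches $1/K$, and it never falls below $1/K$ afterwards. This takes $O(\log N)$ steps and proves item 1.

*Step 4: the other communities.* Once $\mathcal S$ is saturated, each agent has at least a fraction $\xi-o(1)$ of neighbors displaying $+1$. The minimum opinion $u(t)$ over all of $\mathcal U$ thus satisfies $u(t+1)\ge f(u(t))-o(1)$, where
$$f(u)=(1-h)u+h\big((1-\xi)s(u)+\xi\big)$$
is increasing. On $[-1,1/K]$, the function $f(u)-u$ interpolates linearly between the values $2h\xi$, $2h(\xi-\xi_{\rm conf})$ and $h(1-1/K)$, taken at $-1$, $-1/K$ and $1/K$. If $\xi>\xi_{\rm conf}$, all three are positive. Then $u$ reaches $1/K$ in $O(1)$ steps and does not fall below it again. This proves item 2.

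Suppose that $\xi<\xi_{\rm conf}$. Once $\mathcal S$ is saturated, every field equals $\xi+o(1)$, so $\mathrm{osc}\,b=o(1)$. By Lemma 3, all times after a deterministic $t_3=O(\log N)$ are calm. Applying (6) from $t_3$ to $T_{\max}$ proves item 3.

*Step 5: small communities.* Let $\xi<\xi_{\rm conf}$ and $n_c\le N^{\beta''}$. Let $t_c$ be the first time with $\mu(\xi)^{t_c}\ge N^{\beta''/2}\log N$. Then $\nu^{t_c}=N^{\beta''/(2\beta^*)+o(1)}$, so $t_c\le t''$ for small $\varepsilon$. By Step 1 and (6), $\mathcal V_c$ is locked at time $t_c$ with probability $1-o(1)$. It then stays saturated with the same sign, since $1-2\xi-o(1)>1/K$. This is the confinement property of [1].

With probability $1-o(1)$, the odd functions $s(m_c(t_c))$ and $\mathrm{sat}(a(t'')/z)$ therefore equal the final sign of $\mathcal V_c$ and $\sigma$, respectively. The first is dominated by a vector of $\ell^1$-norm $K\nu^{t_c}$. The second is dominated by $2z^{-1}\nu^{t''}\pi$, whose entries are $O(N^{\kappa_2-1/2})$. By Lemma 1, their covariance has absolute value at most
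$$N^{\kappa_2+\beta''/(2\beta^*)-1/2+o(1)},$$
which is $o(1)$ for small $\kappa_2$. ∎

### E. Consequences for RNP

**Theorem 2 (Output of RNP).** Fix $K>1$, $h\in(0,1)$, $\xi\in(0,1)$ and $\varepsilon>0$. Let Assumption 1 hold, and let $\beta^*$ be given by (1). There are $C,\kappa>0$ such that, if $T_{\max}\ge C\log N$ and $N$ is large, the following holds with probability at least $1-N^{-\kappa}$ over the graph and the opinions. After every number of rounds between $C\log N$ and $N^\kappa$:

1. If $\beta<\beta^*$, the components are exactly the planted communities.
2. If $\beta>\beta^*$ and $\xi<\xi_{\rm conf}$, no community is split. Each community of size at most $N^{\beta^*-\varepsilon}$ is a component, and all communities of size at least $N^{\beta^*+\varepsilon}$ lie in a single component.
3. If $\beta>\beta^*$ and $\xi>\xi_{\rm conf}$, no edge has been cut.

*Proof.* Suppose that every community of a cell $\mathcal U$ is unanimous at the end of a round. Pruning then replaces $\mathcal U$ by its two sign classes $\mathcal U^\pm$, which are cells and evolve separately afterwards. Opinions are redrawn in each round, so the propositions apply conditionally on the past.

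1) Let $\varepsilon_1$ and $\kappa_1\le\kappa_0$ be constants given by Proposition 1. Whenever its conclusion holds, both $|\mathcal U|/N$ and every $e_i(\mathcal U)/d$ are halved, up to an error $N^{-\kappa_1}$. By induction, each cell after $r$ rounds satisfies
$$\Big|\frac{|\mathcal U|}N-2^{-r}\Big|\le2N^{-\kappa_1},\qquad\Big|\frac{e_i(\mathcal U)}d-\xi2^{-r}\Big|\le2N^{-\kappa_1}\quad(i\in\mathcal U).$$
Let $\kappa_2=\min(\varepsilon_1,\kappa_1)/2$. As long as $2^{-r}\ge N^{-\kappa_2}$, these cells are regular and large enough for the induction to continue. Once $2^{-r}<N^{-\kappa_2}$, they are all $\kappa_2/2$-thin.

By Proposition 2, each later round separates a given pair of communities in the same cell with probability at least $1/3$. After $O(\log N)$ further rounds, a union bound shows that all pairs are separated. The failure probabilities of the two propositions sum to at most $N^{\kappa-2}$ over all cells and $N^\kappa$ rounds. Each community is connected, which proves the claim.

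2) Apply Proposition 3 with $\beta'=\min(\beta^*+\varepsilon,(\beta+\beta^*)/2)$ to the cell that contains $\mathcal S$. All other cells are thin by (8), so Proposition 2 applies to them. For small $\kappa$, a union bound shows that during $N^\kappa$ rounds no community is split and $\mathcal S$ stays intact. The subgraph on $\mathcal S$ is connected.

A community of size at most $N^{\beta^*-\varepsilon}$ leaves the cell of $\mathcal S$ with probability at least $1/3$ per round. It then separates from each other community with probability at least $1/3$ per round. A union bound over communities and pairs concludes.

3) Apply item 2 of Proposition 3 with $\mathcal U=\mathcal V$, and take a union bound over the rounds. ∎

The condition $\beta<\beta^*$ is equivalent to $\xi<\xi^*$, where
$$\xi^*=\frac{\nu-\nu^\beta}{hK}.\tag{9}$$
This is the breakdown point. As $\beta$ decreases from 1 to 0, it increases from $0$ to $1-1/K=2\xi_{\rm conf}$. For $K=4$ and $h=1/2$, one has $\xi_{\rm conf}=0.375$, whereas $\xi^*\approx0.62$ for $\beta=1/4$ and $\xi^*\approx0.11$ for $\beta=0.9$.

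**Corollary 1.** In items 1–3, let Assumption 1 hold.

1. *Cost:* If $\xi<\xi^*$, RNP recovers all communities with high probability using $O(\log^2N)$ scalar messages per edge.
2. *Retry rule:* Items 1 and 3 of Theorem 2 also describe the output under the retry rule, provided that $C\log N\le N_{\rm retry}\le N^\kappa/2$.
3. *Gain:* For all $\xi,h\in(0,1)$, every sufficiently large constant $K$ gives exact recovery with high probability.
4. *Optimality of Theorem 1:* For no $\delta>0$ can its hypothesis be weakened to $Z(\mathcal G)\le N^\delta$.

*Proof.* 1) Take $O(\log N)$ rounds of $O(\log N)$ steps.

2) In both cases no cut occurs between rounds $C\log N$ and $N^\kappa$. The retry rule therefore stops inside this range.

3) By (9), $\xi^*\to1$ as $K\to\infty$.

4) Choose $\xi<1-1/K$ and $\beta>0$ with $\beta^*-\delta<\beta<\beta^*$. Take communities of nearly equal sizes $N^\beta$. By Weyl's inequality, the eigenvalues of $J$ other than $\nu$ consist of $N^{1-\beta+o(1)}$ values $\mu(\xi)+o(1)$, and otherwise of values $1-h+o(1)$. Hence $Z(\mathcal G)=N^{\beta^*-\beta+o(1)}\le N^\delta$. Yet by Proposition 1, a round splits this nearly regular graph into two nearly equal halves. ∎

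## V. Limitations and Discussion

*Finite networks.* Our results are asymptotic and make no prediction for the experiments of [1], where $N=1000$. One may note that $\xi^*=\xi_{\rm conf}$ exactly when $\nu^\beta=(\nu+1)/2$. For $N=1000$, $h=1/2$ and $K=2,4,8$, this corresponds to community sizes of about 45, 68 and 104. All three lie in the range $[20,250]$ used there. Varying the community sizes would be a more direct way to tell the two thresholds apart.

*Scope of Theorem 2.* Polynomial degrees are used in Lemma 3 and Proposition 3. We do not treat heterogeneous degrees, size distributions whose mass is spread over several polynomial scales, or the step size $h=1$. The boundary $\beta=\beta^*$ is open, as is $\xi=\xi_{\rm conf}$ when $\beta>\beta^*$. Item 2 is proved for the clock rule only. With more than $N^\kappa$ rounds, rare initial conditions may change the outcome. These networks are easy for centralized methods, so the threshold is a property of RNP and not a limit on detectability.

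*Scope of Theorem 1.* The theorem concerns one round and allows a small dissenting minority. Its exponent is optimal over the class of graphs considered, but we do not claim that the condition is necessary on each graph.

*Step size.* As $h\to0$, the threshold (9) tends to $(1-\beta)(1-1/K)$, which stays below $1-\beta$ for every gain. Bringing $\xi^*$ close to one requires a large product $hK$.

## VI. Conclusion

On planted partitions satisfying Assumption 1, exact recovery by RNP is decided by whether a typical community saturates before the network average does. If it does, each round halves the external degree of every agent until the communities decouple, even when most links are external. If it does not, the large communities merge, and the confinement threshold determines whether the small ones survive. On general graphs with largest degree comparable to the average, the same comparison of time scales gives a sufficient condition for near-consensus with an optimal exponent.
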